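\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof for the Submodular Matroid Secretary Problem\\ with Shortlists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{submodular matroid secretary problem with shortlists}, the $n$ items of a
matroid of rank $k$ are presented in random order, and each must be shortlisted or passed
over on arrival. The aim is to end with an independent subset of the shortlist that has
large value under a monotone submodular function. Shadravan (2020) obtained the competitive
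ratio $\frac12(1-1/e^2-\epsilon-O(1/k))$ with a shortlist of size $O_\epsilon(k)$ in time
$O_\epsilon(nk)$.

We give a short, self-contained proof of this theorem, with a shortlist of size
$O(\frac k\epsilon\log\frac2\epsilon)$ and without the $O(1/k)$ term. Earlier analyses study
where the optimal items lie given the history of the algorithm, thin these items to
equalize their probabilities, and count the parts of the input in which one survives. We
replace all of this by one double counting argument. The proof also gives the corresponding
results for $p$-matchoids and for random order streams.
\end{abstract}

\section{Introduction}

Suppose that a monotone submodular function is to be maximized over a matroid of rank $k$,
while the items are seen once and only about $k$ of them can be kept. The achievable
guarantee depends on the order of the items. For adversarial order, Chakrabarti and
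Kale~\cite{CK} obtained the ratio $1/4$. Feldman, Liu, Norouzi-Fard, Svensson and
Zenklusen~\cite{FLNSZ} raised it to $0.3178$, which Hajiaghayi, Mittal and
Monemizadeh~\cite{HMM} recently showed to be optimal. In random order one can do better.

\paragraph{The shortlist model.}
Agrawal, Shadravan and Stein~\cite{ASS} proposed a version of the secretary problem in which
the online decisions only build a \emph{shortlist}, from which the solution is picked
afterwards. For a cardinality constraint they obtained the ratio $1-1/e-\epsilon-O(1/k)$
with a shortlist of size $O_\epsilon(k)$.

\paragraph{Matroid constraints.}
Shadravan~\cite{Sha} carried the model over to matroids. The main theorem of that paper
gives the ratio $\frac12(1-1/e^2-\epsilon-O(1/k))$ with a shortlist of size
$O(2^{\mathrm{poly}(1/\epsilon)}k)$, in time $O(nk)$ for constant $\epsilon$. The algorithm
is a local search that reads the input slot by slot. The hard part of its analysis, and of
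the later simplifications, is that the current solution is correlated with the positions of
the optimal items. Our purpose is to show that this correlation need not be analyzed.

\subsection{Problem definition}

Let $\cM=(\cU,\cI)$ be a matroid of rank $k\ge1$ on $n$ items, and let
$f:2^{\cU}\to\mathbb{R}_{\ge0}$ be monotone and submodular. The algorithm knows $n$ and $k$.
The items arrive in uniformly random order, and an item can join the shortlist $A$ only at
the moment it arrives. As in~\cite{Sha}, the algorithm may query the value and the
independence of sets of items it has seen, shortlisted or not. An oracle call or a random
draw takes unit time. At the end the algorithm outputs an independent set $A^*\subseteq A$.

Fix an independent set $S^*$ of maximum value and put $\OPT=f(S^*)$. The algorithm has
competitive ratio $c$ if $\Ex[f(A^*)]\ge c\cdot\OPT$ on every instance. We write $S+x$ for
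$S\cup\{x\}$, $S-x$ for $S\setminus\{x\}$, $f(x\mid S)$ for $f(S+x)-f(S)$, and $[m]$ for
$\{1,\dots,m\}$.

\subsection{Our Results}

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$, Algorithm~\ref{alg:main} has competitive ratio
$\frac{1-\epsilon}{2}\left(1-\frac1{e^2}\right)$ for the submodular matroid secretary
problem with shortlists. In every run, it shortlists at most
$\lceil 3k/\epsilon\rceil\cdot\lceil2\log_2(3/\epsilon)\rceil$ items and takes time
$O(nk+k^2/\epsilon)$.
\end{theorem}

The ratio is at least $\frac12(1-1/e^2-\epsilon)$, and the time is $O(nk)$ for constant
$\epsilon$ because $k\le n$. So Theorem~\ref{thm:main} contains the main theorem
of~\cite{Sha}. The same ratio with a shortlist of size $\tilde O(k/\epsilon)$ already
appears in Shadravan's follow-up paper~\cite{Sha2}. Our contribution is the proof.
Sections~\ref{sec:matchoid} and~\ref{sec:streaming} extend it to $p$-matchoids and to
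streaming.

\paragraph{What becomes simpler.}
To our knowledge, the simplest existing route to Theorem~\ref{thm:main} combines the
random order local search of Feldman et al.~\cite[Section~6]{FLNSZ} with the online max
algorithm of~\cite{ASS}. Like~\cite{Sha,Sha2}, it rests on the conditioning method
of~\cite{ASS}, which was streamlined by Liu, Rubinstein, Vondr\'ak and
Zhao~\cite[Section~2]{LRVZ}. With the input cut into $m$ random slots, the method has four
steps.
\begin{enumerate}
\item Show that, given the history of the algorithm, an item not selected so far lies in the
next slot with probability at least $1/m$.
\item Show that these events are conditionally independent for different items.
\item Thin the slot, with probabilities that depend on the history, to an ``active set''
that contains every optimal item with probability exactly $1/m$.
\item Bound the progress in a slot given that its active set meets $S^*$, and control the
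random number of such slots.
\end{enumerate}
We use none of these steps. Instead we look at an item whose gain exceeds the progress made
in a slot. If it is moved to that slot, it wins there, so it can be identified from the
modified run. Counting these moves gives the required progress bound directly
(Lemma~\ref{lem:count}). The count is indifferent to how many optimal items share a slot.

\subsection{Related Work}

Most of the algorithm is borrowed. Random slots, the reuse of earlier winners, and the rule
of shortlisting records come from~\cite{ASS}. So does the observation that moving an
unselected item to a later slot leaves the past unchanged. Ranking items by their best swap
is from~\cite{Sha}. One swap per slot, with earlier winners offered again at random, is the
scheme of~\cite{FLNSZ}, which builds on~\cite{Sha2,LRVZ}. We change the way in which winners
are offered again, so that new items and earlier winners become a single case of the proof.
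Lemma~\ref{lem:exchange} is the classical local search inequality, going back to Fisher,
Nemhauser and Wolsey~\cite{FNW}. The count in Lemma~\ref{lem:count} is modelled on the
sampling lemma of Clarkson~\cite{Cla} and of G\"artner and Welzl~\cite{GW}, which matches
the violators of a random sample with the extreme elements of a larger sample. We apply this
idea, with weights, to a whole adaptive run.

For random order streams, Buchbinder, Feldman, Liu and Sarkar~\cite{BFLS} now obtain a ratio
above $1/2$ by a more involved algorithm, and Aggarwal~\cite{Agg} treats more general
constraints. Both papers draw on the conditioning method. Without shortlists,
Singla~\cite{Sin} proved the matroid secretary conjecture, and Abdi, Banihashem, Hajiaghayi
and Mittal~\cite{ABHM} obtained the optimal ratio $1/e$ for monotone submodular objectives.
This does not imply Theorem~\ref{thm:main}, since $1/e<\frac12(1-1/e^2)\approx0.432$.

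\section{Algorithm description}\label{sec:alg}

We begin with the subroutine that fills the shortlist, the online max algorithm
of~\cite{ASS}. Let $\delta\in(0,1)$ and $L=\lceil2\log_2(1/\delta)\rceil$. In a sequence of
$N\ge1$ strictly ranked items, a \emph{record} is an item that is better than all items
before it. The \emph{record rule} shortlists the first $L$ records whose positions exceed
$\delta N$.

\begin{lemma}\label{lem:record}
If the order of the sequence is uniformly random, the record rule shortlists the best item
with probability at least $1-2\delta$.
\end{lemma}
\begin{proof}
Let $u=\lfloor\delta N\rfloor$, and let $R$ be the number of records after position $u$.
The rule fails only if the best item is among the first $u$, which has probability at most
$\delta$, or if $R>L$. The rank of the $j$th item among the first $j$ is uniform on $[j]$,
and these ranks are independent. Hence
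$\Ex[2^R]=\prod_{j=u+1}^N(1+\frac1j)=\frac{N+1}{u+1}\le\frac2\delta$, and Markov's
inequality gives $\Pr(R\ge L+1)\le2^{-L}/\delta\le\delta$.
\end{proof}

The \emph{gain} of an item $x$ with respect to an independent set $S$ is
\begin{equation}\label{eq:g}
g(x,S):=\max\{f(T): T\subseteq S+x,\ T\in\cI\}-f(S)\ \ge\ 0 .
\end{equation}
Let $S\oplus x$ be a set $T$ attaining the maximum. A maximal independent subset of $S+x$
omits at most one item, and $f$ is monotone, so $g(x,S)$ and $S\oplus x$ can be found in
time $O(k)$. All ties, here and below, are broken by a fixed order on the names of the
items, never by arrival time. (If the items have no names, give them independent random
keys and fix the keys throughout the analysis.)

The main algorithm has $m$ rounds and reads one slot of the input in each. Every item holds
one \emph{ticket}, which shows the round in which the item is to compete. Its first ticket
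shows the number of its slot. It keeps a ticket until it wins a round, and then receives a
new one showing a random number. A ticket whose round has passed is not called again.

\begin{algorithm}[ht]
\caption{\textbf{Local search with a shortlist}}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\delta=\epsilon/3$, $m=\lceil k/\delta\rceil$, $S_0=\emptyset$, $A=\emptyset$.
\State Throw $n$ balls independently and uniformly into $m$ bins. Cut the input into
consecutive slots $s_1,\dots,s_m$ whose sizes are the loads of the bins. An item $x\in s_i$
starts with the ticket $y_x=i$.
\State Draw spare tickets $z_1,\dots,z_m$ independently and uniformly from $[m]$.
\For{round $i=1,\dots,m$}
  \State Read $s_i$, ranking its items by $g(\cdot,S_{i-1})$, and add to $A$ those chosen by
  the record rule.
  \State Let $C_i$ be the set of items whose current ticket shows $i$.
  \If{$C_i=\emptyset$}
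    \State $S_i\gets S_{i-1}$.
  \Else
    \State Let the \emph{winner} $x_i$ be the item of $C_i$ with the largest
    $g(\cdot,S_{i-1})$.
    \State $S_i\gets S_{i-1}\oplus x_i$. The winner discards its ticket and takes the
    ticket $z_i$.
  \EndIf
\EndFor
\State \Return $A$ and $A^*=S_m\cap A$.
\end{algorithmic}
\end{algorithm}

The set $C_i$ consists of the slot $s_i$ and possibly some earlier winners. So $S_{i-1}$ is
known before $s_i$ starts, and the algorithm is online.

\section{Preliminaries}\label{sec:prelim}

We need two standard facts, and include their proofs. For weights $w$ we write
$w(X)=\sum_{a\in X}w(a)$.

\begin{lemma}\label{lem:weights}
Every set $S$ has weights $w:S\to\mathbb{R}_{\ge0}$ such that $w(S)\le f(S)$ and
$f(S\setminus X)\ge f(S)-w(X)$ for all $X\subseteq S$.
\end{lemma}
\begin{proof}
Write $S=\{a_1,\dots,a_t\}$ and put $w(a_j)=f(a_j\mid\{a_1,\dots,a_{j-1}\})$. Then
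$w(S)=f(S)-f(\emptyset)$, and submodularity gives
$f(S\setminus X)\ge f(\emptyset)+w(S\setminus X)=f(S)-w(X)$.
\end{proof}

\begin{lemma}[Brualdi~\cite{Bru}]\label{lem:brualdi}
For any bases $B,B'$ of a matroid there is a bijection $\pi:B'\to B$ such that $B-\pi(x)+x$
is a base for every $x\in B'$.
\end{lemma}
\begin{proof}
Each $x\in B'$ is spanned by $\Gamma(x)=\{b\in B: B-b+x\text{ is a base}\}$. A set
$X\subseteq B'$ is independent and is spanned by $\bigcup_{x\in X}\Gamma(x)$, so this union
has at least $|X|$ items. Apply Hall's theorem.
\end{proof}

\subsection{The distribution of the tickets}

Call the vector $\omega=((y_x)_{x\in\cU},z_1,\dots,z_m)$ the \emph{configuration}. A ticket
is one coordinate of $\omega$, and in any run it is held by at most one item. The sets
$C_i$, the winners and the sets $S_i$ are functions of $\omega$. The order inside the slots
affects only the shortlist.

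\begin{lemma}[cf.~\cite{ASS}]\label{lem:slots}
The configuration is uniform on $[m]^{n+m}$. Given the configuration, the order inside each
slot is uniform.
\end{lemma}
\begin{proof}
Draw the $y_x$ independently and uniformly, and list the items by increasing $y_x$, ordering
equal values uniformly at random. The slot sizes are distributed as the loads of the bins.
Given the sizes, the list is a uniform permutation by symmetry. So this experiment has the
same law as ours. The $z_i$ are independent of it.
\end{proof}

\section{Analysis of the algorithm}\label{sec:analysis}

Let $D_i=f(S_i)-f(S_{i-1})\ge0$ be the progress in round $i$. It is the largest gain in
$C_i$, or $0$ if $C_i$ is empty. We bound the total gain of the optimal items from below in
terms of $\OPT$, and from above in terms of $D_i$.

\begin{lemma}\label{lem:exchange}
Every independent set $S$ satisfies $\sum_{x\in S^*}g(x,S)\ge\OPT-2f(S)$.
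\end{lemma}
\begin{proof}
Extend $S$ and $S^*$ to bases $B$ and $B'$. Take $\pi$ from Lemma~\ref{lem:brualdi} and the
weights $w$ of $S$ from Lemma~\ref{lem:weights}. For $x\in S^*$ put $X_x=\{\pi(x)\}\cap S$.
Then $(S\setminus X_x)+x$ is independent, so by submodularity and monotonicity,
\begin{equation}\label{eq:swap}
g(x,S)\ \ge\ f(x\mid S\setminus X_x)+f(S\setminus X_x)-f(S)\ \ge\ f(x\mid S)-w(X_x).
\end{equation}
Now sum over $x\in S^*$. We have $\sum_x f(x\mid S)\ge f(S\cup S^*)-f(S)\ge\OPT-f(S)$. The
sets $X_x$ are disjoint, so $\sum_x w(X_x)\le f(S)$.
\end{proof}

The next lemma is the new step.

\begin{lemma}\label{lem:count}
Every round $i$ satisfies
$\Ex\big[\sum_{x\in S^*}g(x,S_{i-1})\big]\le(m+k)\,\Ex[D_i]$.
\end{lemma}
\begin{proof}
Call a pair $(\omega,x)$ with $x\in S^*$ a \emph{miss} if
$g(x,S_{i-1}(\omega))>D_i(\omega)$. Given a miss, take the ticket that $x$ holds at the
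start of round $i$ and change its number to $i$. Call the new configuration $\omega'$.

Under $\omega$, the item $x$ won no round before $i$ with this ticket, since it still holds
it. Thus, before round $i$, the change at most withdraws $x$ from one round that it lost.
By induction on the rounds, rounds $1,\dots,i-1$ have the same winners under $\omega$ and
$\omega'$. It follows that $S_{i-1}(\omega')=S_{i-1}(\omega)$ and
$C_i(\omega')=C_i(\omega)+x$. The gain of $x$ is strictly larger than every gain in
$C_i(\omega)$. So $x$ wins round $i$ under $\omega'$, and
\[
D_i(\omega')=g(x,S_{i-1}(\omega)).
\]

From $\omega'$ we can recover $x$, as the winner of round $i$, and the changed ticket, as
the one with which it won that round. Only the old number on the ticket is lost. Hence at
most $m$ misses lead to the same $\omega'$, and
\[
\sum_{\text{misses }(\omega,x)}g(x,S_{i-1}(\omega))\ \le\ m\sum_{\omega'}D_i(\omega').
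\]
Every other pair $(\omega,x)$ with $x\in S^*$ has $g(x,S_{i-1}(\omega))\le D_i(\omega)$, so
these pairs contribute at most $k\sum_\omega D_i(\omega)$. Add the two bounds and divide by
the number of configurations, which are equally likely by Lemma~\ref{lem:slots}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r_i=\OPT-2\,\Ex[f(S_i)]$. Lemmas~\ref{lem:exchange} and~\ref{lem:count} give
$\Ex[D_i]\ge r_{i-1}/(m+k)$, that is,
\[
r_i\le\Big(1-\frac2{m+k}\Big)r_{i-1}.
\]
Since $m+k\ge2$, $r_0\le\OPT$ and $\frac m{m+k}\ge1-\delta$, we get
$r_m\le e^{-2(1-\delta)}\,\OPT$. By the concavity of $t\mapsto1-e^{-2t}$,
\begin{equation}\label{eq:value}
\Ex[f(S_m)]\ \ge\ \frac{1-\delta}2\Big(1-\frac1{e^2}\Big)\OPT .
\end{equation}

To pass from $S_m$ to $A^*$, fix $\omega$. This fixes $S_m$ and the ranking in every slot.
Each item of $S_m$ has won a round. Its first win was with its first ticket, so it is the
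best item of its own slot. By Lemmas~\ref{lem:slots} and~\ref{lem:record}, it is absent from
$A$ with probability at most $2\delta$. With the weights $w$ of $S_m$ from
Lemma~\ref{lem:weights},
\[
\Ex[f(A^*)\mid\omega]\ \ge\ f(S_m)-\Ex[w(S_m\setminus A)\mid\omega]\ \ge\ (1-2\delta)f(S_m).
\]
Together with~\eqref{eq:value} and $(1-\delta)(1-2\delta)\ge1-\epsilon$, this gives the
ratio. The set $A^*$ is independent because $S_m$ is.

Each slot adds at most $L$ items to $A$, so $|A|\le mL$. Each of the $n+m$ tickets is called
at most once, and a call costs one evaluation of $g$. The time is therefore
$O((n+m)k)=O(nk+k^2/\epsilon)$.
\end{proof}

\section{$p$-matchoid constraints}\label{sec:matchoid}

Lemma~\ref{lem:count} uses nothing about the constraint except $|S^*|\le k$. To treat
matchoids, we only have to compute $g$ and replace Lemma~\ref{lem:exchange}.

\begin{definition}
Let $\cM_\ell=(\cU_\ell,\cI_\ell)$, $\ell\in[q]$, be matroids whose ground sets cover $\cU$,
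with each item in at most $p$ of them. The associated \emph{$p$-matchoid} has the
independent sets $\cI=\{S\subseteq\cU: S\cap\cU_\ell\in\cI_\ell\text{ for all }\ell\}$. We
write $k$ for the largest size of a set in $\cI$, and $\kappa$ for the largest rank of an
$\cM_\ell$.
\end{definition}

Each $\cM_\ell$ has its own oracle. Definition~\eqref{eq:g} and Algorithm~\ref{alg:main}
stay as they are.

\begin{theorem}[cf.~\cite{Sha,Sha2}]\label{thm:matchoid}
Under a $p$-matchoid constraint, Algorithm~\ref{alg:main} has competitive ratio
$\frac{1-\epsilon}{p+1}\left(1-\frac1{e^{p+1}}\right)$. Its shortlist obeys the bound of
Theorem~\ref{thm:main}, and it makes $O((n+k/\epsilon)(p\kappa+\kappa^p))$ oracle calls.
\end{theorem}
\begin{proof}
Adding $x$ to $S\in\cI$ creates at most one circuit in each of at most $p$ matroids. These
circuits are found with $O(p\kappa)$ calls. The maximum in~\eqref{eq:g} is attained by $S$,
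or by deleting from $S+x$ one item other than $x$ for each circuit. This leaves at most
$\kappa^p+1$ sets to evaluate.

For each $\ell$, apply Lemma~\ref{lem:brualdi} to bases of $\cM_\ell$ extending
$S\cap\cU_\ell$ and $S^*\cap\cU_\ell$, and call the bijection $\pi_\ell$. For $x\in S^*$ put
$X_x=\{\pi_\ell(x):\ell\in[q],\ x\in\cU_\ell\}\cap S$. Then $(S\setminus X_x)+x\in\cI$,
so~\eqref{eq:swap} holds. Each item of $S$ lies in at most $p$ of the sets $X_x$, and
therefore
\[
\sum_{x\in S^*}g(x,S)\ge\OPT-(p+1)f(S).
\]
By Lemma~\ref{lem:count}, the nonincreasing sequence $r_i=\OPT-(p+1)\Ex[f(S_i)]$ satisfies
$r_i\le e^{-(p+1)/(m+k)}r_{i-1}$ whenever $r_{i-1}\ge0$. Hence
$r_m\le e^{-(p+1)(1-\delta)}\OPT$, and
\begin{equation}\label{eq:valuep}
\Ex[f(S_m)]\ \ge\ \frac{1-\delta}{p+1}\Big(1-\frac1{e^{p+1}}\Big)\OPT .
\end{equation}
The passage from $S_m$ to $A^*$, the bound on $|A|$ and the number of evaluations of $g$ are
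as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Streaming}\label{sec:streaming}

A streaming algorithm is charged for its memory and may output any items it has stored.

\begin{theorem}[cf.~\cite{Sha,Sha2}]
For every $\epsilon\in(0,1)$, one pass over a random order stream, storing $O(k/\epsilon)$
items and numbers, suffices for the ratio
$\frac{1-\epsilon}{p+1}\left(1-\frac1{e^{p+1}}\right)$ under a $p$-matchoid constraint. For a
matroid the ratio is $\frac{1-\epsilon}2\left(1-\frac1{e^2}\right)$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:main} without the shortlist and output $S_m$. It is enough to store
the $m$ slot sizes, the $m$ spare tickets, the at most $m$ earlier winners, the current
solution and the best item seen in the current round. The ratios follow
from~\eqref{eq:value} and~\eqref{eq:valuep}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABHM} H.~Abdi, K.~Banihashem, M.~Hajiaghayi and D.~Mittal.
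Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

\bibitem{Agg} V.~Aggarwal.
Submodular maximization over $p$-systems in one random pass. arXiv:2612.12415, 2026.

\bibitem{ASS} S.~Agrawal, M.~Shadravan and C.~Stein.
Submodular secretary problem with shortlists. In \emph{ITCS}, 2019. arXiv:1809.05082.

\bibitem{Bru} R.~A. Brualdi.
Comments on bases in dependence structures.
\emph{Bulletin of the Australian Mathematical Society}, 1:161--167, 1969.

\bibitem{BFLS} N.~Buchbinder, M.~Feldman, S.~Liu and S.~Sarkar.
Semi-streaming algorithms for submodular maximization under random arrival order.
arXiv:2605.14296, 2026.

\bibitem{CK} A.~Chakrabarti and S.~Kale.
Submodular maximization meets streaming: matchings, matroids, and more.
\emph{Mathematical Programming}, 154:225--247, 2015.

\bibitem{Cla} K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is small.
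\emph{Journal of the ACM}, 42:488--499, 1995.

\bibitem{FLNSZ} M.~Feldman, P.~Liu, A.~Norouzi-Fard, O.~Svensson and R.~Zenklusen.
Streaming submodular maximization under matroid constraints. In \emph{ICALP}, 2022.
Section numbers refer to arXiv:2107.07183.

\bibitem{FNW} M.~L. Fisher, G.~L. Nemhauser and L.~A. Wolsey.
An analysis of approximations for maximizing submodular set functions II.
\emph{Mathematical Programming Study}, 8:73--87, 1978.

\bibitem{GW} B.~G\"artner and E.~Welzl.
A simple sampling lemma: analysis and applications in geometric optimization.
\emph{Discrete \& Computational Geometry}, 25:569--590, 2001.

\bibitem{HMM} M.~Hajiaghayi, D.~Mittal and M.~Monemizadeh.
Optimal streaming submodular maximization over matroids and knapsacks.
arXiv:2612.11684, 2026.

\bibitem{LRVZ} P.~Liu, A.~Rubinstein, J.~Vondr\'ak and J.~Zhao.
Cardinality constrained submodular maximization for random streams.
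In \emph{NeurIPS}, 2021. arXiv:2111.07217.

\bibitem{Sha} M.~Shadravan.
Submodular matroid secretary problem with shortlists. arXiv:2001.00894, 2020.

\bibitem{Sha2} M.~Shadravan.
Improved submodular secretary problem with shortlists. arXiv:2010.01901, 2020.

\bibitem{Sin} S.~Singla.
The matroid secretary conjecture is true. arXiv:2609.14555, 2026.

\end{thebibliography}

\end{document}
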